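\documentclass{elsarticle}

\usepackage{amsmath,amssymb,enumerate}

\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\MINMAX}{\textsc{Min-Max Dissatisfaction}}
\newcommand{\MINSUM}{\textsc{Min-Sum Dissatisfaction}}
\newcommand{\DEL}{\textsc{Min 2CNF Deletion}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pre}{\mathit{pred}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The Approximability of Dissatisfaction\\ on Hereditary Classes of Preference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the allocation model of Chiarelli et al., each agent states a partial order on some of the $n$ items by means of a directed acyclic graph. Her dissatisfaction is the number of vertices of this graph that cannot be reached from an item she receives. We classify the approximability of the minimum total dissatisfaction on every hereditary class of orders, when the number of agents is part of the input.
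If the class omits some out-star and some two-legged spider, a constant ratio is achievable. On every other class the ratio is governed by an extremal density function $\beta$ of the class. There is a randomized $O(\beta(n)\sqrt{\log n})$-approximation, and no $o(\beta(n^{1-\eps}))$-approximation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $\beta$ is bounded on such a class, the problem is equivalent to \DEL{} up to constant factors. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the exponents of $n$ that occur as approximation thresholds are exactly the numbers in $[0,\frac12]\cup\{1\}$.
For the maximum dissatisfaction we show, assuming $\mathrm{P}\ne\mathrm{NP}$, that a hereditary class admits a constant ratio if and only if it omits some out-star, some two-legged spider, and some disjoint union of paths.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Most models for dividing indivisible items ask the agents for numerical values or for complete rankings (see the survey of Bouveret et al.~\cite{survey}). Chiarelli et al.~\cite{source} proposed a model that asks for less. Each agent draws a directed acyclic graph on the items she wants, with arcs leading from better to worse items. She is dissatisfied with every item of her graph for which she receives neither the item itself nor a better one. The task is to minimize the sum or the maximum of these counts.

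As an example, think of a department that distributes instruments among its laboratories. A laboratory may be unable to put a value on an instrument, but it knows which instruments can do the work of which others in its own experiments. Its dissatisfaction is the number of needs that remain uncovered.

The study in~\cite{source} looks for the graph structures that make these problems tractable, and finds NP-hardness already for very simple ones. Its authors close by asking which further structures allow positive results. Since exact optimization fails so early, it is natural to ask for which structures one can come close to the optimum, and how close. It turns out that the NP-hard cases behave very differently from one another.

\medskip
Our contribution is a classification that covers all \emph{hereditary} classes, that is, all classes closed under restricting a preference order to a subset of its items. The number of agents is part of the input throughout. Three families of graphs play a role: \emph{stars} (one item above many incomparable ones), \emph{spiders} (one item above two long paths), and \emph{linkages} (many long disjoint paths). We call a class \emph{narrow} if it omits some star and some spider.

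On a narrow class the total dissatisfaction can be approximated within a constant. The reason is structural. Every graph of the class contains an in-forest that accounts for a constant fraction of the dissatisfaction caused by every bundle, and on these in-forests the problem is a flow problem.

On every other class the approximability is described by an extremal function. Call a vertex \emph{shallow} if at most one item is preferred to it. Let $\beta(s)$ be the largest ratio of vertices to shallow vertices in a member of the class with at most $s$ vertices. For $n$ items we obtain the ratio $O(\beta(n)\sqrt{\log n})$, and we rule out the ratio $c\,\beta(n^{1-\eps})$, for a constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $\beta$ is bounded, the problem is equivalent to \DEL, so there the factor $\sqrt{\log n}$ cannot be improved without progress on that problem. Neither of our two algorithms for the total dissatisfaction needs to know the class. Returning the better of their solutions therefore meets these upper bounds on all hereditary classes at once.

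The possible thresholds form a continuum followed by a gap. Every exponent of $n$ between $0$ and $\frac12$ occurs (unless $\mathrm{NP}\subseteq\mathrm{P/poly}$), but on every hereditary class the problem is either approximable within $O(\sqrt{n\log n})$ or NP-hard to approximate within $n^{1-\eps}$.

For the maximum dissatisfaction we determine exactly when a constant ratio is possible, assuming $\mathrm{P}\neq\mathrm{NP}$: the class has to be narrow and omit some linkage. We do not determine the growth of the best ratio in all remaining cases for this objective. Tables~\ref{tab:main} and~\ref{tab:examples} summarize the results.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|p{3.4cm}|p{4.4cm}|p{3.1cm}|}
\hline
Hereditary class & Total dissatisfaction & Maximum diss.\\ \hline
narrow, omits a linkage & $O(1)$ (Thm~\ref{th:sum-narrow}) & $O(1)$ (Thm~\ref{th:max-narrow})\\ \hline
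narrow, has all linkages & $O(1)$ (Thm~\ref{th:sum-narrow}) & no $O(1)$ (Thm~\ref{th:linkage})\\ \hline
not narrow, $\beta$ bounded & as \DEL{} (Thm~\ref{th:2cnf}) & no $O(1)$ (Thm~\ref{th:stars})\\ \hline
not narrow, $\beta$ unbounded, $\beta(s)=O(\sqrt s)$ & $O(\beta(n)\sqrt{\log n})$ (Thm~\ref{th:upper}),\newline no $c\,\beta(n^{1-\eps})$ (Thm~\ref{th:lower})$^*$ & no $O(1)$ (Thm~\ref{th:stars})\\ \hline
not narrow, $\beta(s)\ge s/2$ & no $n^{1-\eps}$ (Thm~\ref{th:lower}) & no $n^{1-\eps}$ (Thm~\ref{th:lower})\\ \hline
\end{tabular}
\caption{Polynomial-time approximation ratios. Every hereditary class belongs to exactly one row. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$, except that $^*$ assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The algorithm of Theorem~\ref{th:upper} is randomized.}
\label{tab:main}
\end{table}

\begin{table}[htb]
\renewcommand{\arraystretch}{1.4}
\centering\small
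\begin{tabular}{|p{5.5cm}|l|l|}
\hline
Preference orders and their restrictions & Total diss. & Maximum diss.\\ \hline
directed matchings; rankings with ties of bounded size & $O(1)$ & $O(1)$\\ \hline
in-forests & exact & no $O(1)$\\ \hline
out-stars; disjoint unions of out-stars & as \DEL & no $O(1)$\\ \hline
incidence orders of $C_4$-free graphs & exponent $1/3$ & no $O(1)$\\ \hline
incidence orders of simple graphs & exponent $1/2$ & no $O(1)$\\ \hline
out-trees; orders of width two; rankings with arbitrary ties & no $n^{1-\eps}$ & no $n^{1-\eps}$\\ \hline
\end{tabular}
\caption{Examples, under the assumptions of Table~\ref{tab:main}. Exponents and incidence orders are defined at the end of Section~\ref{sec:wide}.}
\label{tab:examples}
\end{table}

\paragraph{Related work}
Chiarelli et al.~\cite{source} solve the sum problem exactly for disjoint unions of paths and, by a flow model, for a bounded number of junction vertices. They prove NP-hardness of the sum problem for out-trees, and of the maximum problem for out-stars, directed matchings, and unions of two paths. Two later papers~\cite{commonmax,commonsum} treat the exact problems when all agents share one graph. We are not aware of earlier approximation results for the dissatisfaction objectives. The total \emph{satisfaction} is a submodular welfare function and can be approximated within $1-1/e$~\cite{vondrak}, but this gives no guarantee for its complement.

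Our classification is in the spirit of that of Khanna et al.~\cite{kstw} for Boolean constraint problems, in which \DEL{} also marks one level. Their theorem concerns finite constraint languages and has finitely many levels, whereas a class of preference graphs gives cost functions of unbounded arity. The flow computation in Section~\ref{sec:narrow} is the standard one for laminar concave functions (see~\cite{murota}); the new step is the reduction to that case. Theorem~\ref{th:linkage} is an analogue of the inapproximability of min-max shortest path and assignment problems~\cite{kz,cmm}. The proof of Theorem~\ref{th:stars} uses the long code~\cite{bgs} and follows the approach of Austrin et al.~\cite{agh}, who derive hardness from a bound on the number of relevant variables.

\bigskip
Section~\ref{sec:framework} contains the definitions and the known results that we use. Section~\ref{sec:narrow} gives the constant-factor algorithms. In Section~\ref{sec:wide} we prove upper and lower bounds for the classes that are not narrow. Section~\ref{sec:max} completes the dichotomy for the maximum dissatisfaction.

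\section{Formal framework}
\label{sec:framework}

A \emph{preference graph} is a nonempty directed acyclic graph $G$. A vertex $u$ \emph{dominates} $v$ if there is a path, possibly of length zero, from $u$ to $v$. If in addition $u\ne v$, then $u$ is a \emph{predecessor} of $v$ and $v$ is a \emph{successor} of $u$. We write $\pre[v]$ for the set of vertices that dominate $v$, and $\suc[v]$ for the set of vertices that $v$ dominates. A \emph{source} is a vertex without predecessors. Chains, antichains, and maximal vertices refer to the domination order, in which better items are higher. A set $U$ is an \emph{up-set} if $\pre[v]\subseteq U$ for all $v\in U$.

Only the order matters, so we identify graphs whose orders are isomorphic. For a nonempty set $W\subseteq V(G)$, we denote by $G[W]$ the restriction of the \emph{order} to $W$, and say that $G$ \emph{contains} $G[W]$. A nonempty class $\C$ of preference graphs is \emph{hereditary} if it includes every graph contained in one of its members.

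An instance consists of a set $V$ of $n$ items, a set $K$ of $k$ agents, and a preference graph $G_i$ on a set $V_i\subseteq V$ for each $i\in K$. It is an instance \emph{on $\C$} if all $G_i$ belong to $\C$. An \emph{allocation} $\pi$ gives the agents pairwise disjoint sets $\pi(i)\subseteq V_i$. The vertices of $G_i$ that no item of $\pi(i)$ dominates form an up-set, whose size is the \emph{dissatisfaction} $\delta_\pi(i)$. We study the optimization versions of the two problems from~\cite{source}.

\medskip
\noindent\MINSUM: find $\pi$ minimizing $\sum_{i\in K}\delta_\pi(i)$.

\smallskip
\noindent\MINMAX: find $\pi$ minimizing $\max_{i\in K}\delta_\pi(i)$.

\medskip
\noindent All approximation algorithms run in polynomial time.

\begin{definition}
The \emph{$t$-star} consists of a root with arcs to $t$ leaves. The \emph{$t$-spider} consists of two disjoint paths on $t$ vertices each, called its legs, and a root with arcs to their first vertices. The \emph{$t$-linkage} is the disjoint union of $t$ paths on $t$ vertices each. A hereditary class is \emph{narrow} if for some $t$ it includes neither the $t$-star nor the $t$-spider.
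\end{definition}

A hereditary class that is not narrow thus includes all stars or all spiders.

\begin{definition}
A vertex is \emph{shallow} if it has at most one predecessor, and \emph{deep} otherwise. Let $\mathit{sh}(G)$ be the number of shallow vertices of $G$. The \emph{density} of a hereditary class $\C$ is the function
\[
\beta_\C(s)=\max\left\{\frac{|V(G)|}{\mathit{sh}(G)} \;:\; G\in\C,\ |V(G)|\le s\right\}\qquad(s\ge1).
\]
\end{definition}

This function is nondecreasing and satisfies $1\le\beta_\C(s)\le s$. Note that every deep vertex has at least two shallow predecessors, namely the first two of its predecessors in a topological order.

We rely on the following known results.

\begin{enumerate}[(F1)]
\item In \DEL{} we are given a multiset of clauses with at most two literals each, and seek an assignment that violates as few as possible. For $N$ variables there is a randomized $O(\sqrt{\log N})$-approximation~\cite{acmm}.

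\item Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\eps_0>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eps_0$-fraction of the clauses~\cite{feige}.

\item A \textsc{Label Cover} instance consists of a bipartite graph without isolated vertices, a set $\Sigma$ of labels, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$, written from left to right. An \emph{$r$-labeling} gives each vertex a list of at most $r$ labels such that, for each edge $e=(u,v)$, the list of $u$ has a label $a$ with $\varphi_e(a)$ in the list of $v$. For every $r$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish instances with a $1$-labeling from instances without an $r$-labeling. This follows from the hardness of \textsc{Label Cover} with soundness below $1/r^2$~\cite{almss,raz}, by picking a random label from each list.

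\item Let $f:2^\Sigma\to\{0,1\}$. Call $j\in\Sigma$ \emph{sensitive at $X$} if $f(X)\ne f(X\triangle\{j\})$, and \emph{relevant} if it is sensitive at some $X$. If at most $D$ elements are sensitive at each $X$, then at most $D4^D$ elements are relevant~\cite{simon}.
\end{enumerate}

\section{Narrow classes of preference graphs}
\label{sec:narrow}

Stars and spiders can be measured by one parameter. The \emph{branching number} $b(G)$ is the largest $b$ for which there are disjoint sets $A,B\subseteq V(G)$ of size $b$ such that some vertex dominates all of $A\cup B$ and no vertex of $A$ is comparable to a vertex of $B$.

\begin{lemma}\label{lem:branch}
If $G$ contains neither the $t$-star nor the $t$-spider, then $b(G)\le(t-1)^2$.
\end{lemma}

\begin{proof}
Suppose that $A$ and $B$ are as above and have more than $(t-1)^2$ vertices each. A vertex $z$ dominating both sets lies in neither. Neither set has an antichain of size $t$, since with $z$ it would form a $t$-star. By Dilworth's theorem each has a chain of size $t$. These two chains form a $t$-spider with $z$, a contradiction.\qed
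\end{proof}

\begin{lemma}\label{lem:top}
Let $b(G)\le b$, and let $W\ne\emptyset$ be a set of vertices that are all dominated by one vertex. Then some $x\in W$ dominates all but at most $b\lceil\log_2(2b+1)\rceil$ vertices of $W$.
\end{lemma}

\begin{proof}
Let $X$ be the set of maximal vertices of $W$. It dominates $W$, and $|X|\le2b+1$ because it is an antichain. While $|X|>1$, split $X$ into two parts $X_1,X_2$ of size at most $\lceil|X|/2\rceil$, and let $W_j$ be the part of $W$ dominated by $X_j$. No vertex of $W_1\setminus W_2$ is comparable to a vertex of $W_2\setminus W_1$, as the lower of the two would lie in $W_1\cap W_2$. Hence one of these differences, say $W_2\setminus W_1$, has size at most $b$. Replacing $X$ by $X_1$ then loses at most $b$ dominated vertices. After at most $\lceil\log_2(2b+1)\rceil$ rounds, one vertex is left.\qed
\end{proof}

Put $\gamma(b)=1+b\lceil\log_2(2b+1)\rceil$. Both algorithms of this section rest on the next theorem.

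\begin{theorem}\label{th:skeleton}
Given a preference graph $G$ with $b(G)\le b$, one can find in polynomial time a set $Q\subseteq V(G)$ such that
\begin{enumerate}[(i)]
\item $\suc[u]\cap Q$ is a chain for every $u\in V(G)$, and
\item $|U|\le\gamma(b)\,|U\cap Q|$ for every up-set $U$ of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with $W=V(G)$ and $Q=\emptyset$, and repeat the following step until $W$ is empty. Choose a maximal vertex $z$ of $W$, and let $W_z$ be the set of its successors in $W$. If $W_z=\emptyset$, put $R_z=\{z\}$. Otherwise choose $x\in W_z$ dominating as many vertices of $W_z$ as possible, and put
\[
R_z=\{z\}\cup(W_z\setminus\suc[x]).
\]
Add $z$ to $Q$ and delete $R_z$ from $W$. Domination always refers to the original graph.

The sets $R_z$ with $z\in Q$ partition $V(G)$, and $|R_z|\le\gamma(b)$ by Lemma~\ref{lem:top}. Since $z$ dominates $R_z$, an up-set that meets $R_z$ contains $z$. This proves (ii).

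For (i), fix $u\in V(G)$. We claim that at all times the set $\suc[u]\cap W$ is empty or is dominated by a single vertex $y\in W$. Initially we take $y=u$. A step with $y\notin R_z$ preserves the claim. If $y\in R_z$, then $z$ dominates $\suc[u]\cap W$. After the deletion, either nothing of this set remains, or the remainder is dominated by $x$, which is still in $W$. This proves the claim.

Now consider a step in which a vertex $z\in\suc[u]$ enters $Q$. At the start of this step $y$ dominates $z$, so $y=z$ by the maximality of $z$. Thus $z$ dominates every vertex of $\suc[u]$ that enters $Q$ later, and (i) follows.\qed
\end{proof}

We call $Q$ a \emph{skeleton} of $G$. Property (i) holds for all vertices $u$, including those outside $Q$. This matters because the items outside the skeleton must remain available for allocation.

\begin{theorem}\label{th:sum-narrow}
If all preference graphs have branching number at most $b$, then \MINSUM{} has a $\gamma(b)$-approximation. In particular, it has a constant-factor approximation on every narrow class.
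\end{theorem}

\begin{proof}
Compute a skeleton $Q_i$ of each $G_i$. By Theorem~\ref{th:skeleton}(ii), the dissatisfaction of agent $i$ lies between the number of undominated vertices of $Q_i$ and $\gamma(b)$ times this number. So it suffices to maximize exactly the total number of dominated skeleton vertices.

Build a network with a start node, an end node, a node for each item, and a node $(i,q)$ for each $i\in K$ and $q\in Q_i$. The start node has an arc of capacity $1$ to each item. If $v\in V_i$ dominates a vertex of $Q_i$, then $v$ has an arc of capacity $1$ to $(i,q)$, where $q$ is the top of the chain $\suc[v]\cap Q_i$ in $G_i$. These arcs have profit $0$. From $(i,q)$ two parallel arcs lead to $(i,q')$, where $q'$ is the highest successor of $q$ in $Q_i$, or to the end node if there is no such successor. One has capacity $1$ and profit $1$. The other has infinite capacity and profit $0$.

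A unit of flow sent from $v$ to agent $i$ passes through exactly the nodes $(i,q)$ for which $v$ dominates $q$. Hence integral flows describe allocations, and the best profit for a given allocation is its number of dominated skeleton vertices. An integral flow of maximum profit can be computed in polynomial time. The last statement follows from Lemma~\ref{lem:branch}.\qed
\end{proof}

The dependence on $b$ is optimal up to the logarithm. Indeed, graphs with at most $2b+1$ vertices have branching number at most $b$, and Theorem~\ref{th:lower}(i), applied to the class of all graphs, shows that some ratio $\Omega(b)$ is NP-hard for them.

\begin{remark}\label{rem:ptas}
If a hereditary class omits the $2$-star, then $b=0$ and the algorithm is exact. Otherwise \MINSUM{} has no polynomial-time approximation scheme on the class unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

For the second statement, recall that \textsc{Max-3-SAT} has no such scheme even if every literal occurs in exactly two clauses~\cite{bks}. Take an item for each of the $N$ variables and each of the $4N/3$ clauses. For each literal create an agent whose graph is the $2$-star with its variable as the root and its two clauses as the leaves. We may assume that all roots are allocated. Declare a literal true if its agent does not get the root. The best total dissatisfaction for this choice is $3N$ minus the number of satisfied clauses, so an approximation scheme would transfer. In particular, the sum problem is NP-hard for out-stars, a case left open in~\cite{source}.

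We now turn to the maximum dissatisfaction, where linkages have to be excluded as well.

\begin{theorem}\label{th:max-narrow}
Fix $m\ge2$. If all preference graphs have branching number at most $b$ and none contains the $m$-linkage, then \MINMAX{} has an $m^2\gamma(b)$-approximation.
\end{theorem}

\begin{proof}
Consider one agent and a skeleton $Q$ of her graph. The \emph{level} of $q\in Q$ is the largest size of a chain in $Q$ with lowest vertex $q$. Each level is an antichain. If $q,q'\in Q$ are incomparable, then the up-sets $\pre[q]$ and $\pre[q']$ are disjoint by Theorem~\ref{th:skeleton}(i), so no vertex of one is comparable to a vertex of the other. As there is no $m$-linkage, an antichain of vertices of level at least $m$ has size at most $m-1$.

Let $d\ge0$ be an integer, and let $F$ be the set of vertices of $Q$ with level at least $\max\{m,d+1\}$. The sets $\pre[q]$, for the maximal vertices $q$ of $F$, are pairwise disjoint, and there are at most $m-1$ of them. Call such a set \emph{small} if it has at most $d$ sources. Let $T$ be the set of sources that lie in no small set. The \emph{demand} of the agent is to receive at least one item from each small set and at least $|T|-d$ items from $T$.

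Every bundle with dissatisfaction at most $d$ meets the demand, because each small set is an up-set with more than $d$ vertices and a source is dominated only by itself. The sets in one agent's demand are pairwise disjoint, so a bipartite matching computation decides whether the demands of all agents can be met together. We take the least $d$ for which they can, and an allocation that meets them. Then $d$ is at most the optimum.

It remains to bound the dissatisfaction of an agent. If one of the sets $\pre[q]$ above is not small, it has more than $d$ sources, all in $T$, and she receives one of them. Hence all of $F$ is dominated. The undominated skeleton vertices of level at least $m$ therefore have level at most $d$, and there are at most $(m-1)d$ of them.

The agent misses at most $d+(m-1)d=md$ sources. The undominated vertices on one level have pairwise disjoint nonempty sets of sources above them, all of which she misses. So each of the $m-1$ levels below $m$ has at most $md$ undominated vertices. Altogether at most $m^2d$ skeleton vertices are undominated, and Theorem~\ref{th:skeleton}(ii) completes the proof.\qed
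\end{proof}

\section{Stars, spiders, and density}
\label{sec:wide}

We first show that the density cannot grow at an arbitrary rate. Call a hereditary class \emph{dense} if, for every $t$, one of its members has two distinct vertices with at least $t$ common successors. For example, a class that includes all paths is dense.

\begin{lemma}\label{lem:jump}
If $\C$ is dense, then $\beta_\C(s)\ge s/2$ for every integer $s\ge1$. Otherwise $\beta_\C(s)=O(\sqrt s)$.
\end{lemma}

\begin{proof}
Two vertices and $s-2$ of their common successors form a graph with only two shallow vertices. This gives the first statement. For the second, suppose that no two vertices in a member of $\C$ have more than $t$ common successors, and let $G\in\C$ have $p$ shallow vertices. Every deep vertex is a common successor of two shallow ones, so $|V(G)|\le p+t\binom p2\le(t+1)p^2$. Hence $|V(G)|/p\le\sqrt{(t+1)|V(G)|}$.\qed
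\end{proof}

Our second algorithm ignores the dissatisfaction caused by deep vertices.

\begin{theorem}\label{th:upper}
On every hereditary class $\C$, \MINSUM{} reduces in polynomial time to \DEL{} with a loss of a factor $\beta_\C(n)$ in the ratio. It has a randomized $O(\beta_\C(n)\sqrt{\log n})$-approximation.
\end{theorem}

\begin{proof}
Introduce a variable $x_{i,v}$ for each $i\in K$ and $v\in V_i$. For each shallow vertex $v$ of $G_i$, take the clause $\bigvee_{u\in\pre[v]}x_{i,u}$, which has at most two literals. For distinct agents $i,j$ and each $v\in V_i\cap V_j$, take $n$ copies of $\neg x_{i,v}\vee\neg x_{j,v}$. An allocation yields an assignment that violates one clause for each undominated shallow vertex. So the optimum of the formula is at most the minimum total dissatisfaction.

Conversely, take an assignment that violates $\ell$ clauses. If $x_{i,v}$ and $x_{j,v}$ are both true for some $i\ne j$, make $x_{i,v}$ false. This repairs at least $n$ clauses and breaks at most $n$. Repeating this step gives an allocation with at most $\ell$ undominated shallow vertices in total. Let $U\ne\emptyset$ be the set of undominated vertices of agent $i$. As $U$ is an up-set, the shallow vertices of $G_i[U]\in\C$ are precisely the shallow vertices of $G_i$ in $U$. There are thus at least $|U|/\beta_\C(n)$ of them, and the total dissatisfaction is at most $\beta_\C(n)\,\ell$.

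If $k<2n^2$, the formula has fewer than $2n^3$ variables and we apply (F1). If $k\ge2n^2$, every allocation is a $2$-approximation. Indeed, at most $n$ agents receive an item, so at most $n^2\le\frac12\sum_i|V_i|$ vertices can be dominated in total.\qed
\end{proof}

\begin{theorem}\label{th:2cnf}
Let $\C$ be a hereditary class that is not narrow and has bounded density. Then \MINSUM{} on $\C$ and \DEL{} reduce to each other in polynomial time with a constant-factor loss in the ratio.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{th:upper}. For the other, note that $\C$ cannot include all spiders by Lemma~\ref{lem:jump}, so it includes all stars.

Take an instance of \DEL. Since 2-SAT is polynomial, we may assume that its optimum $\ell^*$ is positive. We may also assume that each clause has two distinct variables: drop the tautologies, and replace each unit clause $(a)$ by $(a\vee y)$ and $(a\vee\neg y)$ with a new variable $y$. Let $N$ be the number of variables.

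Create an agent for each literal. Her graph is a star whose root is the variable of the literal. For each clause add $N$ new items as leaves to the stars of both its literals. In any allocation we may hand out the unallocated roots. Declare a literal true if its agent has the root. The roots then cause dissatisfaction $N$. The items of a violated clause cause dissatisfaction at least $N$, with equality if all of them are allocated. The items of a satisfied clause can be allocated so that they cause none. Thus the optimum is $N(1+\ell^*)$, and a $\rho$-approximate allocation gives an assignment that violates at most $\rho(1+\ell^*)\le2\rho\ell^*$ clauses.\qed
\end{proof}

We next show that the factor $\beta_\C$ is essentially unavoidable whenever $\C$ is not narrow. Nothing is known about the shape of the graphs that attain the density, so we first bring them into a normal form.

\begin{lemma}\label{lem:normal}
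Suppose that all chains in members of the hereditary class $\C$ have size at most $h$, and that $\beta=\beta_\C(s)\ge2$. Then some $H\in\C$ with at most $s$ vertices has a partition $V(H)=X_1\cup X_2\cup Y$ with $Y\ne\emptyset$ such that
\begin{enumerate}[(i)]
\item each $y\in Y$ has exactly two predecessors in $H$, one in $X_1$ and one in $X_2$, and
\item $|Y|\ge\frac{\beta}{128h}\,|X_1\cup X_2|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ attain $\beta_\C(s)$, and let $X$ be its set of shallow vertices. There are at least $\beta|X|/2$ deep vertices, and they can be covered by $h$ antichains. So some antichain $B$ of deep vertices has size at least $\beta|X|/(2h)$. For $j\ge1$, let $B_j$ consist of the vertices of $B$ whose number of predecessors in $X$ lies in $[2^j,2^{j+1})$. These sets partition $B$, so we can fix $j$ with $|B_j|\ge2^{-j}|B|$.

Let $\theta=2^{-j-3}$. Independently for each vertex of $X$, put it into $X_1$ with probability $\theta$, into $X_2$ with probability $\theta$, and discard it otherwise. Let $Y$ consist of the vertices of $B_j$ with exactly one predecessor in $X_1$ and exactly one in $X_2$. A vertex of $B_j$ with $d$ predecessors in $X$ belongs to $Y$ with probability
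\[
d(d-1)\theta^2(1-2\theta)^{d-2}\ \ge\ \tfrac12d^2\theta^2(1-2\theta d)\ \ge\ 2^{-8}.
\]
Therefore
\[
\mathbb{E}|Y|\ \ge\ 2^{-j-9}\frac{\beta|X|}{h}\ =\ \frac{\beta}{128h}\,\mathbb{E}|X_1\cup X_2|.
\]
The difference between the two sides of (ii) thus has nonnegative expectation. It is nonpositive when $Y=\emptyset$, and $Y\neq\emptyset$ has positive probability. Hence (ii) holds for some outcome with $Y\ne\emptyset$. Since $Y$ is an antichain, $H=G[X_1\cup X_2\cup Y]$ also satisfies (i).\qed
\end{proof}

Fix a hereditary class $\C$ that is not narrow and an integer $s\ge5$. Put $L=\lfloor(s-1)/2\rfloor$, so that $L\ge s/4$ and $L+3\le s$. If $\C$ includes all paths, we introduce a set $Z$ of $2L$ items and $2L$ agents called \emph{keepers}. The graph of each keeper is a path through all of $Z$, and these paths have distinct first vertices. The keepers can all have dissatisfaction $0$. However, if other agents receive $j$ items of $Z$, then at least $j$ keepers have dissatisfaction $|Z|$. If $\C$ omits a path, we let $Z=\emptyset$ and use no keepers.

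A \emph{gadget} is a group of agents whose graphs belong to $\C$ and have at most $s$ vertices. Their items are \emph{terminals}, items of $Z$, and $O(s)$ \emph{internal} items that occur nowhere else. The gadget \emph{holds} the items that its agents receive. Certain sets of terminals are its \emph{requests}, and it is \emph{served} if it holds all items of some request. It has \emph{cost} $a$ and \emph{penalty} $q$ if the following conditions hold.
\begin{enumerate}[(G1)]
\item The items of any one request and the internal items can be distributed so that the total dissatisfaction of the group is at most $a$.
\item If the gadget is not served and holds no item of $Z$, the total dissatisfaction of the group is at least $q$.
\end{enumerate}
A \emph{switch} $(r;A)$, where $r\notin A$, is a gadget with the two requests $\{r\}$ and $A$. A \emph{selector} is a gadget with three requests $\{o_1\}$, $\{o_2\}$, $\{o_3\}$.

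\begin{lemma}\label{lem:gadgets}
There is a constant $c_0>0$, depending only on $\C$, such that the following holds for all $s\ge5$ with $\beta_\C(s)\ge2$.
\begin{enumerate}[(i)]
\item For $|A|\le4$ there is a switch $(r;A)$ with at most $12$ agents, cost $12$, and penalty $L$.
\item There are positive integers $p$ and $q\le L$ with $q/p\ge c_0\beta_\C(s)$, and a selector with at most $5p$ agents, cost $4p$, and penalty $q$.
\end{enumerate}
If $\C$ is dense, we can take $p\le2$ and $q=L$, and construct the gadgets in time polynomial in $s$.
\end{lemma}

\begin{proof}
(i) We first build a switch $(r;\{a,b\})$ with at most three agents, cost $3$, and penalty $L$. If $\C$ includes all spiders, one agent suffices. Her graph is an $L$-spider with root $r$ whose legs begin with $a$ and $b$ and continue with distinct items of $Z$.

Otherwise $\C$ includes all stars. Take disjoint sets $W_a,W_b$ of $L$ internal items each, and three stars: root $r$ with leaves $W_a\cup W_b$, root $a$ with leaves $W_a$, and root $b$ with leaves $W_b$. Given either request, the agents without a root can take all their leaves. If the gadget holds neither $r$ nor $a$, each item of $W_a$ is undominated for at least one agent, and the same holds for $b$.

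Now let $A=\{a_1,\dots,a_t\}$. For $t=0$ no agents are needed. Otherwise take internal items $y_0,\dots,y_{t-1}$, put $y_t=r$, and combine the switches $(y_j;\{a_j,y_{j-1}\})$ for $1\le j\le t$. Given $r$, the $j$th switch takes $y_j$. Given $A$, it takes $a_j$ and $y_{j-1}$. This proves (G1). If all $t$ switches are served and the last does not hold $r$, then by downward induction the $j$th holds $a_j$ and $y_{j-1}$ for every $j$. So the combined gadget is served whenever all its parts are, which proves (G2).

(ii) If $\C$ includes all paths, take one agent whose graph is the path $(o_1,o_2,o_3)$ followed by $L$ items of $Z$. This works with $p=1$ and $q=L\ge\beta_\C(s)/4$.

Otherwise the chains in members of $\C$ have size at most some $h$, and $\C$ includes all stars. Take $H$ from Lemma~\ref{lem:normal}, and put $p=|X_1\cup X_2|$ and $q=\min\{L,|Y|\}$. Then $q\ge|Y|/4$, so $q/p\ge\beta_\C(s)/(512h)$. The internal items are the vertices of $H$ and two copies $Y^j=\{y^j:y\in Y\}$, $j=1,2$, of $Y$. There are $p+4$ agents:
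\begin{itemize}
\item a \emph{main agent} with graph $H$;
\item for $j=1,2$ and each $x\in X_j$, a star with root $x$ whose leaves are the items $y^j$ for which $x$ is a predecessor of $y$;
\item three stars with roots $o_1,o_2,o_3$ and leaf sets $Y^1,Y^2,Y$, respectively.
\end{itemize}
By Lemma~\ref{lem:normal}(i), the leaf sets of the stars rooted in $X_j$ partition $Y^j$.

Suppose that the gadget is given $o_j$, which goes to the star rooted at it. The other two stars of the last kind take their leaves. If $j\in\{1,2\}$, the main agent takes $X_j$, the stars rooted in $X_j$ take their leaves, and those rooted in $X_{3-j}$ take their roots. If $j=3$, the main agent takes $Y$ and all stars rooted in $X_1\cup X_2$ take their roots. In each case all of $Y$ is dominated for the main agent, and the total dissatisfaction is at most $2p+2\le4p$.

Suppose now that the gadget holds none of $o_1,o_2,o_3$, and let $y\in Y$. If the main agent receives a predecessor $x\in X_j$ of $y$, then $y^j$ is undominated in the star of $x$ or in the star of $o_j$. If she receives no predecessor of $y$, then $y$ is undominated for her or in the star of $o_3$. So the total dissatisfaction is at least $|Y|\ge q$.

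Finally, let $\C$ be dense with chains of bounded size. For every $t$ it then includes a graph consisting of an antichain of size $t$ and two common predecessors. These two vertices are comparable or incomparable, and one of the two types occurs for all $t$. Using this type with $t=s-2$ as $H$ gives $p=2$ and $q=L$. Thus all gadgets are explicit when $\C$ is dense.\qed
\end{proof}

\begin{theorem}\label{th:lower}
For every hereditary class $\C$ that is not narrow there is $c>0$ such that the following holds on $\C$ for all $0<\eps<1$.
\begin{enumerate}[(i)]
\item For each fixed integer $s$ with $c\,\beta_\C(s)\ge1$, \MINSUM{} is NP-hard to approximate within $c\,\beta_\C(s)$, even if each graph has at most $s$ vertices.
\item Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic or randomized algorithm approximates \MINSUM{} within $c\,\beta_\C(n^{1-\eps})$ for all large $n$.
\item If $\C$ is dense, then both \MINSUM{} and \MINMAX{} are NP-hard to approximate within $n^{1-\eps}$.
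\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=\min\{1/5,\eps_0c_0/41\}$, and let $s$ satisfy $c\,\beta_\C(s)\ge1$, so that Lemma~\ref{lem:gadgets} applies. If there is no such $s$, then $\C$ is not dense and the ratio in (ii) is below $1$, so nothing has to be shown.

Take a formula as in (F2) with $M$ clauses. Create an item for each occurrence of a literal, and an item for each pair of occurrences of opposite literals. For an occurrence $o$, let $A_o$ be the set of items of the pairs that include $o$. Then $|A_o|\le4$. Install a selector on the three occurrences of each clause and a switch $(o;A_o)$ for each occurrence, and add the keepers. The instance has $n=O(Ms)$ items.

Suppose that the formula has a satisfying assignment. Give each selector one true occurrence $o$ of its clause, and give $A_o$ to the switch of $o$. These sets $A_o$ are disjoint, as no two true occurrences are opposite. Each remaining switch gets its own occurrence, and each keeper gets her first vertex. By (G1), the total dissatisfaction is at most $4pM+36M\le40pM$, and the maximum is at most $\max\{4p,12\}$.

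Suppose instead that every assignment violates at least $\eps_0M$ clauses, and consider any allocation. Call a clause \emph{good} if its selector and its three switches are all served. The selector of a good clause holds some occurrence $o$, so the switch of $o$ holds $A_o$. No two occurrences obtained in this way are opposite. Hence one assignment satisfies all good clauses, and at least $\eps_0M$ gadgets are not served. Each of them has total dissatisfaction at least $q$ or holds an item of $Z$. If $j$ of them hold an item of $Z$, then at least $j$ keepers have dissatisfaction $2L\ge q$. So the total dissatisfaction is at least $\eps_0qM$, and the maximum is at least $q/\max\{5p,12\}$.

The two bounds on the total differ by the factor $\eps_0q/(40p)>c\,\beta_\C(s)$. For fixed $s$ this proves (i).

For the other parts, choose an integer $t$ with $(t+1)(1-\eps)<t$ and put $s=M^t$. Then $n^{1-\eps}=o(s)$. In particular $\beta_\C(n^{1-\eps})\le\beta_\C(s)$ for large $M$, so an algorithm as in (ii) distinguishes the two cases. The gadgets depend only on $M$ and can be supplied as advice of polynomial length. The same is true of the random bits, after the usual amplification. This proves (ii). If $\C$ is dense, no advice is needed, $p\le2$, and $q\ge s/4$. The gap is then $\Omega(s)$ for both objectives, which proves (iii).\qed
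\end{proof}

\begin{coro}\label{cor:sum}
Assume that \DEL{} has no constant-factor approximation. Then \MINSUM{} has a constant-factor approximation on a hereditary class if and only if the class is narrow.
\end{coro}

\begin{proof}
The assumption implies $\mathrm{P}\ne\mathrm{NP}$. Narrow classes are covered by Theorem~\ref{th:sum-narrow}. For any other class, apply Theorem~\ref{th:2cnf} if its density is bounded and Theorem~\ref{th:lower}(i) if it is not.\qed
\end{proof}

By Theorem~\ref{th:2cnf}, this assumption is also necessary for the corollary. For $\mathrm{P}\ne\mathrm{NP}$ it follows from the Unique Games Conjecture~\cite{khot}. A recent preprint~\cite{openai} states that the special case \textsc{Min-UnCut} is NP-hard to approximate within any constant, and with that result $\mathrm{P}\ne\mathrm{NP}$ alone suffices. None of our proofs uses it.

\medskip
The \emph{exponent} of a hereditary class is the infimum of all $a\ge0$ for which \MINSUM{} on the class has a randomized $O(n^a)$-approximation. To construct examples we use the \emph{incidence order} of a simple undirected graph $\Gamma$. Its items are the vertices and edges of $\Gamma$, and the predecessors of an edge are its two ends.

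\begin{theorem}\label{th:spectrum}
On every hereditary class, \MINSUM{} has a randomized $O(\sqrt{n\log n})$-approximation or is NP-hard to approximate within $n^{1-\eps}$ for every $\eps\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the set of exponents of hereditary classes is $[0,\frac12]\cup\{1\}$.
\end{theorem}

\begin{proof}
If the class is narrow or not dense, the algorithm is given by Theorem~\ref{th:sum-narrow}, or by Lemma~\ref{lem:jump} and Theorem~\ref{th:upper}. In the remaining case Theorem~\ref{th:lower}(iii) applies. Assume now that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then the exponent in that case is $1$, by Theorem~\ref{th:upper}. Moreover, by Theorems~\ref{th:upper} and~\ref{th:lower}(ii), a class that is not narrow and has density $\Theta(s^a)$ has exponent $a$. It remains to construct such a class for every $a\in[0,\frac12]$.

Let $\mu=1/(1-a)\in[1,2]$. Put $\kappa=2/(2-\mu)$ if $\mu<2$ and $\kappa=2$ if $\mu=2$. Call a simple graph \emph{admissible} if, for every $j$, any $j$ of its vertices span at most $\kappa j^\mu$ edges. Let $\C$ consist of all restrictions of incidence orders of admissible graphs. Trees are admissible, so $\C$ includes all stars. A member with $p$ shallow vertices has at most $(\kappa+1)p^\mu$ vertices, and therefore $\beta_\C(s)=O(s^{1-1/\mu})=O(s^a)$.

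For the matching lower bound it suffices to find, for all large $p$, an admissible graph with $p$ vertices and $\Omega(p^\mu)$ edges. If $\mu=2$, take a complete graph. Otherwise include each edge independently with probability $\theta=p^{\mu-2}/10$. With probability tending to $1$ there are at least $p^\mu/40$ edges. A given set of $j$ vertices spans at least $m=\lceil\kappa j^\mu\rceil$ edges with probability at most
\[
\left(\frac{ej^2\theta}{2m}\right)^{m}\le\left(\frac{(j/p)^{2-\mu}}{10}\right)^{\kappa j}\le\left(\frac{j}{100p}\right)^{j}.
\]
There are at most $(ep/j)^j$ such sets. So the graph fails to be admissible with probability at most $\sum_{j\ge1}(e/100)^j<\frac12$.\qed
\end{proof}

In this way extremal edge counts become approximation thresholds. For instance, the largest $C_4$-free graphs on $p$ vertices have $\Theta(p^{3/2})$ edges, which gives the exponent $\frac13$ in Table~\ref{tab:examples}.

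\section{Stars and linkages under the min-max objective}
\label{sec:max}

To show that Theorem~\ref{th:max-narrow} covers all hereditary classes with a constant ratio, we need two more reductions. The first strengthens the NP-hardness for out-stars proved in~\cite{source}.

\begin{theorem}\label{th:stars}
For every integer $D\ge2$ it is NP-hard to distinguish instances of \MINMAX{} with optimum at most $2$ from instances with optimum greater than $D$, even if every preference graph is a star.
\end{theorem}

\begin{proof}
Take a \textsc{Label Cover} instance from (F3) with $r=D4^D$, and write $\overline X=\Sigma\setminus X$. For each vertex $w$ and each $X\subseteq\Sigma$ create an agent $(w,X)$. The agents $(w,X)$ and $(w,\overline X)$ have a common root, which occurs in no other graph. To \emph{tie} two agents means to add $2D+1$ new items as leaves to both their stars. If neither of two tied agents receives her root, one of them has dissatisfaction greater than $D$. We add the following.
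\begin{itemize}
\item For each edge $e=(u,v)$ and each $Y\subseteq\Sigma$, tie $(v,Y)$ with $(u,\overline{\varphi_e^{-1}(Y)})$.
\item For each agent $(w,X)$ and each $j\in\Sigma$, create a \emph{helper} agent with a new root $g(w,X,j)$. Make this item a leaf of $(w,X)$, and tie the helper with $(w,\overline{X\triangle\{j\}})$.
\end{itemize}
As $\Sigma$ is fixed, the construction takes polynomial time.

Suppose that $(a_w)$ is a $1$-labeling. Call $(w,X)$ \emph{active} if $a_w\in X$, and give each common root to its inactive agent. Give $g(w,X,j)$ to its helper if $a_w\notin X\triangle\{j\}$, and to $(w,X)$ otherwise. In every tie exactly one agent now lacks her root, and she gets the leaves of the tie. Inactive agents have dissatisfaction $0$, and helpers at most $1$. An active agent $(w,X)$ misses only her root and $g(w,X,a_w)$. So the optimum is at most $2$.

Conversely, take an allocation with maximum dissatisfaction at most $D$. We may assume that all common roots are allocated. Put $f_w(X)=1$ if $(w,X)$ lacks her root and $f_w(X)=0$ otherwise, so that $f_w(\overline X)=1-f_w(X)$. For an edge $e=(u,v)$, the ties of the first kind show that $f_v(Y)=1$ implies $f_u(\varphi_e^{-1}(Y))=1$. Applying this also to $\overline Y$ gives
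\begin{equation}\label{eq:minor}
f_v(Y)=f_u(\varphi_e^{-1}(Y))\qquad\text{for all }Y\subseteq\Sigma.
\end{equation}

Let $f_w(X)=1$, and let $j$ be sensitive at $X$. Then $(w,\overline{X\triangle\{j\}})$ lacks her root, so the helper with root $g(w,X,j)$ must receive this item. It is therefore undominated for $(w,X)$. Hence at most $D$ labels are sensitive at $X$. Passing to complements gives the same bound when $f_w(X)=0$.

Let the list of $w$ consist of the labels that are relevant for $f_w$. By (F4) it has at most $r$ elements, and it is nonempty since $f_w$ is not constant. Consider an edge $e=(u,v)$ and a label $b$ in the list of $v$. By~\eqref{eq:minor}, $f_u$ takes different values on two sets that differ only inside $\varphi_e^{-1}(b)$. So some label of $\varphi_e^{-1}(b)$ is in the list of $u$, and the lists form an $r$-labeling.\qed
\end{proof}

\begin{theorem}\label{th:linkage}
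\MINMAX{} is NP-hard to approximate within any constant, even if every preference graph is a disjoint union of paths.
\end{theorem}

\begin{proof}
Fix an integer $r\ge1$, take a \textsc{Label Cover} instance from (F3), and put $R=|\Sigma|$ and $D=rR$. An \emph{option} is a pair $o=(e,a)$ of an edge $e=(u,v)$ and a label $a$. It \emph{proposes} $a$ for $u$ and $\varphi_e(a)$ for $v$. A \emph{test} is a set of $r+1$ options that propose pairwise distinct labels for one vertex. There are polynomially many tests. For each option $o$, number the tests that include it from $1$ to $m(o)$, and create items $o_0,\dots,o_{m(o)}$.

Take a set $Z$ of $(r+1)(R+D)$ further items with $|Z|$ keepers, as in Section~\ref{sec:wide}, and add the following agents.
\begin{itemize}
\item The graph of the agent of an edge $e$ is one path. It lists the items $o_0$ of the $R$ options of $e$, followed by $D+1$ items of $Z$.
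\item The agent of a test $T$ has one path for each $o\in T$. If $T$ is the $j$th test of $o$, this path consists of $o_{j-1}$, then $R-1$ items of $Z$, then $o_j$, and then $D+1$ items of $Z$. All items of $Z$ used in her graph are distinct.
\end{itemize}

Given a $1$-labeling $(a_w)$, choose the option $(e,a_u)$ for each edge $e=(u,v)$. A test includes at most one chosen option. For a chosen option $o$, give $o_0$ to the agent of its edge and $o_j$ to its $j$th test. For any other option, give $o_{j-1}$ to its $j$th test. The keepers get their first vertices. A path of a test agent contributes $R$ if its option is chosen and $0$ otherwise. So the maximum dissatisfaction is at most $R$.

Conversely, suppose that an allocation has maximum dissatisfaction at most $D$. Since $|Z|>D$, the keepers hold all of $Z$. The agent of each edge thus receives some item $o_0$, and we call one such option $o$ chosen. Likewise, the $j$th test of any option $o$ receives $o_{j-1}$ or $o_j$. If $o$ is chosen, induction on $j$ shows that this test receives $o_j$ and not $o_{j-1}$, so that the path contributes $R$. Hence no test consists of $r+1$ chosen options. The chosen options therefore propose at most $r$ labels for each vertex, and these labels form an $r$-labeling.

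It is thus NP-hard to distinguish optimum at most $R$ from optimum greater than $rR$.\qed
\end{proof}

\begin{theorem}\label{th:max}
Assume $\mathrm{P}\ne\mathrm{NP}$. Then \MINMAX{} has a constant-factor approximation on a hereditary class $\C$ if and only if, for some $t$, the class omits the $t$-star, the $t$-spider, and the $t$-linkage.
\end{theorem}

\begin{proof}
If such a $t$ exists, apply Lemma~\ref{lem:branch} and Theorem~\ref{th:max-narrow}. Otherwise $\C$ includes all stars, all spiders, or all linkages. The first case is Theorem~\ref{th:stars}. In the second, $\C$ is dense and not narrow, and Theorem~\ref{th:lower}(iii) applies. In the third, $\C$ includes every disjoint union of paths, and Theorem~\ref{th:linkage} applies.\qed
\end{proof}

\section{Conclusion}

Two algorithms account for the approximability of the total dissatisfaction on all hereditary classes: a flow computation on a skeleton, and a 2CNF formula on the shallow vertices. Stars and spiders decide whether the first achieves a constant ratio. When it does not, the second is close to the best possible in the sense of Theorems~\ref{th:2cnf} and~\ref{th:lower}. For the maximum dissatisfaction, linkages are the only further obstacle to a constant ratio.

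Several questions are not answered here. Is the exponent of the maximum problem always equal to that of the sum problem? Can the logarithm in $\gamma(b)$ be removed? Finally, our lower bounds use many agents and the freedom to restrict an order to a subset of its items. How does the approximability change for a fixed number of agents, or for classes that are not hereditary?

\end{document}
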